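\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newdefinition{Definition}{Definition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{pf}{Proof}
\newcommand{\bD}{\mathbf D}
\newcommand{\bC}{\mathbf C}
\newcommand{\bN}{\mathbf N}

\begin{document}
\begin{frontmatter}

\title{$n$-Best Approximation with the Complete Szeg\"o Dictionary:
A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In sparse representation of signals one wishes to know whether the least
error of an $n$-term approximation is attained. Lin and Qian state that it
always is, for the Hardy space and the dictionary of all parameter-derivatives
of Szeg\"o kernels. We show that this statement is true for $n\le2$ and false
for every $n\ge3$, and we prove its sharp replacement: for every $n$ the least
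error is attained by a rational function in the closure of the $n$-term sums.
Existence follows from one lemma on weak limits, which uses Cramer's rule and
the fact that a rational function of finite energy has no pole on the unit
circle. No kernel norm is estimated and nothing is orthogonalized. We also
give short proofs of the two $O(n^{-\sigma})$ estimates of Lin and Qian in
Hardy-Sobolev spaces, for all real $\sigma>0$.
\end{abstract}

\begin{keyword}
Hardy space \sep complete Szeg\"o dictionary \sep $n$-Best approximation
\sep weak convergence \sep Laguerre system
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{section:1}

Adaptive Fourier decomposition \cite{QW} approximates a signal by Szeg\"o
kernels chosen one at a time. Choosing $n$ kernels simultaneously is
essentially the problem of best rational approximation, whose existence theory
goes back to Walsh \cite{Walsh}. Wang and Qian \cite{WQ} proved existence
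through the Takenaka-Malmquist (TM) system and the pseudo-hyperbolic distance,
and other reproducing kernel spaces are treated in \cite{QQD,Qian}. Lin and
Qian \cite{LQ} considered a larger dictionary, in which a derivative of a
kernel counts as one term whatever its order. That dictionary is the subject
of this paper.

Let $\bD$ be the open unit disc and $\bN=\{0,1,\dots\}$. The Hardy space $H^2$
consists of the functions $f(z)=\sum_{s\ge0}f_sz^s$ on $\bD$ with
$\|f\|^2=\sum|f_s|^2<\infty$.

\begin{Definition}
The \emph{multiple Szeg\"o kernel} of order $m\in\bN$ and node $a\in\bD$ is
\[
k_{m,a}(z)=\Big(\frac{\partial}{\partial\bar a}\Big)^m\frac1{1-\bar az}
=\frac{m!\,z^m}{(1-\bar az)^{m+1}}.
\]
The functions $e_{m,a}=k_{m,a}/\|k_{m,a}\|$ form the \emph{complete Szeg\"o
dictionary}. Put $\Sigma_0=\{0\}$,
\[
\Sigma_n=\Big\{\sum_{j=1}^nc_jk_{m_j,a_j}:\ c_j\in\bC,\
(m_j,a_j)\in\bN\times\bD\Big\},
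\]
and $d_n(f)=\inf\{\|f-g\|:g\in\Sigma_n\}$. The norm closure of $\Sigma_n$ is
written $\overline\Sigma_n$.
\end{Definition}

These kernels are linearly independent. Indeed, for $a\ne0$ the only pole of
$k_{m,a}$ is $1/\bar a$, with exact order $m+1$. A linear relation can therefore
involve only the monomials $k_{m,0}=m!\,z^m$, and so is trivial.

\medskip
\noindent{\bf The $n$-Best Question:}
Given $f\in H^2$ and $n\ge1$, is there $g\in\Sigma_n$ with $\|f-g\|=d_n(f)$?
\medskip

The existence theorem of \cite[\S6]{LQ} answers ``Yes'' for all $f$ and $n$.
It cannot be proved in that form, because it is false.

\begin{example}\label{counter}
Let $0<t<1/2$ and $b=i\sqrt{2t}$. The span of $k_{0,b}$ and $k_{0,-b}$ contains
$1/(1+2tz^2)$ and $z/(1+2tz^2)$, while $k_{1,t}=z/(1-tz)^2$. Hence $\Sigma_3$
contains
\begin{align*}
&\frac{1+z}{1+2tz^2}+\frac1{2t}\Big(\frac z{(1-tz)^2}-\frac z{1+2tz^2}\Big)\\
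&\qquad=\frac{1+z}{1+2tz^2}+\frac{z^2+(1-t/2)z^3}{(1-tz)^2(1+2tz^2)}.
\end{align*}
As $t\to0$ this tends to $1+z+z^2+z^3$ uniformly on $\overline\bD$. Adding the
$n-3$ monomials $z^4,\dots,z^n$, we see that
\[
f=1+z+\dots+z^n\quad\text{has}\quad d_n(f)=0,\qquad n\ge3.
\]
But $f$ is a combination of $n+1$ different kernels with nonzero coefficients,
so $f\notin\Sigma_n$ by linear independence. The infimum is not attained.
\end{example}

Replacing repeated kernels by their derivatives, as in the reformulated
question of \cite[\S1]{LQ}, does not help, since these derivatives are again
kernels $k_{m,a}$. In fact any class in which the error $d_n(f)$ is attained for
every $f$ must contain $\overline\Sigma_n$, because $d_n$ vanishes there. The
strongest possible existence theorem thus says that $\overline\Sigma_n$
suffices. This is what we prove, together with the original statement for
$n\le2$.

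The argument outlined in \cite{LQ} converts multiple kernels into Laguerre
systems, orthogonalizes these into a TM system, and then appeals to the
boundary analysis known for the ordinary Szeg\"o dictionary. We use none of
these steps, and take a weak limit of the approximants themselves. This
strategy is classical for rational functions of bounded degree; see Walsh
\cite{Walsh} for the compactness argument and Efimov and Stechkin \cite{ES}
for weak closedness. Here the degrees are unbounded and the number of terms
must be kept, and Lemma~\ref{weak} deals with both points. Adjoining the limits
produced by merging nodes is the method of Hobby and Rice \cite{HR} and de Boor
\cite{dB}. Example~\ref{counter} is built on a familiar singular problem of
Birkhoff interpolation \cite{LJR}, namely two values and the derivative at the
midpoint. Low-rank tensor approximation fails in a similar way \cite{dSL}.

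The paper is arranged as follows. In \S\ref{section:2} we determine the weak
limits of $n$-term sums. In \S\ref{section:3} we deduce the corrected existence
theorem, Theorem~\ref{main}. In \S\ref{section:4}, which is independent of the
preceding two sections, we prove the two Hardy-Sobolev estimates of
\cite[\S5]{LQ} in stronger forms. \S\ref{section:5} concludes.

\section{Weak Limits of Sums of Multiple Szeg\"o Kernels}\label{section:2}

Analytic functions on $\bD$ are said to converge \emph{coefficientwise} if each
Taylor coefficient at $0$ converges. This is implied by weak convergence in
$H^2$, and also by locally uniform convergence.

\begin{lem}\label{cramer}
Suppose that $x_i^{(l)}\to x_i$ for $1\le i\le r$ and that
$\sum_ic_i^{(l)}x_i^{(l)}\to g$, all coefficientwise as $l\to\infty$. If
$x_1,\dots,x_r$ are linearly independent, then each $c_i^{(l)}$ has a finite
limit $c_i$, and $g=\sum_ic_ix_i$.
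\end{lem}

\begin{pf}
The matrix of Taylor coefficients of $x_1,\dots,x_r$ has a nonzero $r\times r$
minor. For large $l$, solve the corresponding $r$ equations for the
$c_i^{(l)}$ by Cramer's rule, and let $l\to\infty$.\qed
\end{pf}

\begin{Definition}
A sequence of sums
\begin{equation}\label{seq}
g_l=\sum_{j=1}^nc_j^{(l)}k_{m_j^{(l)},a_j^{(l)}}
\end{equation}
is \emph{regular} if, for each $j$, the node $a_j^{(l)}$ tends to some
$a_j\in\overline\bD$, and the order $m_j^{(l)}$ either is a constant $m_j$ or
tends to infinity. We denote by $J$ the set of $j$ for which the order is
constant and $|a_j|<1$.
\end{Definition}

Every sequence (\ref{seq}) has a regular subsequence. The next lemma says that
the terms outside $J$ may be discarded, however large their coefficients are.

\begin{lem}\label{weak}
Let (\ref{seq}) be regular and converge weakly in $H^2$ to $g$, and let $u_l$
be the sum of its terms with $j\in J$. Then $g$ is rational and $u_l\to g$
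uniformly on $\overline\bD$. In particular $g\in\overline\Sigma_{|J|}$.
\end{lem}

\begin{pf}
Let $J'$ be the set of $j$ with constant order and $|a_j|=1$, and let $v_l$ be
the sum of the terms with $j\in J'$. Each term outside $J\cup J'$ vanishes at
$0$ to an order tending to infinity. Hence $u_l+v_l\to g$ coefficientwise.

Put
\[
Q_l(z)=\prod_{j\in J}\Big(1-\overline{a_j^{(l)}}z\Big)^{m_j+1},\qquad
d=\sum_{j\in J}(m_j+1),
\]
and define $S_l$ and $d'$ in the same way from $J'$. Then
\[
u_l=P_l/Q_l,\qquad v_l=R_l/S_l
\]
with polynomials of degrees $\deg P_l<d$ and $\deg R_l<d'$. (Empty products
are $1$, and $\deg0=-\infty$.)

The polynomial $Q=\lim Q_l$ has no zero in $\overline\bD$, so $P/Q\in H^2$ for
every polynomial $P$. The polynomial $S=\lim S_l$ has $d'$ zeros on the unit
circle, counted with multiplicity. So if $R\ne0$ and $\deg R<d'$, then $R/S$
has a pole on the circle and is not in $H^2$. Therefore
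\begin{equation}\label{pole}
P/Q+R/S\in H^2,\quad\deg R<d'\qquad\Longrightarrow\qquad R=0.
\end{equation}
In particular the $d+d'$ functions $z^i/Q$ $(0\le i<d)$ and $z^i/S$
$(0\le i<d')$ are linearly independent. They are the locally uniform limits in
$\bD$ of $z^i/Q_l$ and $z^i/S_l$. Lemma~\ref{cramer} gives $P_l\to P$,
$R_l\to R$ and $g=P/Q+R/S$. Since $g\in H^2$, (\ref{pole}) gives $R=0$. Thus
$u_l=P_l/Q_l\to P/Q=g$ uniformly on $\overline\bD$.\qed
\end{pf}

\begin{remark}
If $m\to\infty$ or $|a|\to1$, then Lemma~\ref{weak} with $J=\emptyset$ shows
that $0$ is the only weak subsequential limit of the unit vectors $e_{m,a}$.
Hence $\langle f,e_{m,a}\rangle\to0$ for all $f\in H^2$. This is the boundary
vanishing condition of \cite[\S4]{LQ}, obtained without computing
$\|k_{m,a}\|$.
\end{remark}

\section{$n$-Best Approximation: Existence and Its Exact Range}\label{section:3}

\begin{thm}\label{main}
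Let $n\ge1$.
\begin{enumerate}
\item[\rm(i)] For every $f\in H^2$ there is a rational function
$g\in\overline\Sigma_n$ with $\|f-g\|=d_n(f)$. It is the uniform limit on
$\overline\bD$ of sums of at most $n$ multiple kernels whose orders are fixed
and whose nodes converge in $\bD$.
\item[\rm(ii)] If $f\notin\overline\Sigma_{n-1}$, then along every minimizing
sequence (\ref{seq}) the orders are bounded and the nodes stay in a compact
subset of $\bD$.
\item[\rm(iii)] The infimum $d_n(f)$ is attained in $\Sigma_n$ for every
$f\in H^2$ if and only if $n\le2$.
\end{enumerate}
\end{thm}

\begin{pf}
(i) A minimizing sequence (\ref{seq}) is bounded in $H^2$, so it has a regular
subsequence with a weak limit $g$. Weak lower semicontinuity of the norm gives
$\|f-g\|\le d_n(f)$. By Lemma~\ref{weak}, $g$ has the stated form and lies in
$\overline\Sigma_{|J|}\subset\overline\Sigma_n$, so equality holds.

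(ii) Otherwise the subsequence can be chosen with $|J|<n$, and then
$g\in\overline\Sigma_{n-1}$. For all $c\in\bC$ and $m\in\bN$ we have
$g+cz^m\in\overline\Sigma_n$, whence $\|f-g-cz^m\|\ge\|f-g\|$. So $f-g$ is
orthogonal to every $z^m$, and $f=g\in\overline\Sigma_{n-1}$, a contradiction.

(iii) Example~\ref{counter} settles $n\ge3$. Let $n\le2$ and take
$g=\lim u_l$ from (i). If the pairs $(m_j,a_j)$, $j\in J$, are distinct, their
kernels are independent and Lemma~\ref{cramer} gives $g\in\Sigma_n$. Otherwise
$J=\{1,2\}$ and both pairs equal some $(m,a)$. We have
\[
k_{m,a_2^{(l)}}-k_{m,a_1^{(l)}}=\overline{\big(a_2^{(l)}-a_1^{(l)}\big)}\,y_l,
\qquad y_l=\int_0^1k_{m+1,\,(1-s)a_1^{(l)}+sa_2^{(l)}}\,ds.
\]
So $u_l$ is a combination of $k_{m,a_1^{(l)}}$ and $y_l$, which tend to the
independent functions $k_{m,a}$ and $k_{m+1,a}$. Lemma~\ref{cramer} gives
$g\in\Sigma_2$.\qed
\end{pf}

\begin{remark}
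Part (ii) corresponds to the compactness claim in the proof in \cite[\S6]{LQ}.
That proof breaks down at the next step, where existence is inferred from the
Bolzano-Weierstrass theorem. Convergence of the parameters does not determine
the limit of the spans. In Example~\ref{counter} the orders are fixed and all
three nodes tend to $0$, yet the spans tend to ${\rm span}\{1,z,z^2+z^3\}$,
which is not spanned by kernels.
\end{remark}

\begin{remark}
The proof of (i) also covers the ordinary Szeg\"o dictionary, where all orders
are $0$. It gives $g=P/Q$ with $\deg P<|J|\le n$. If $\mu(a)$ is the number of
$j\in J$ with $a_j=a$, then the $|J|$ independent kernels $k_{i,a}$,
$0\le i<\mu(a)$, lie in the $|J|$-dimensional space of such quotients, and so
span it. This recovers the existence of an $n$-Best approximation by
consecutive multiple kernels \cite{WQ}.
\end{remark}

Merging of different nodes is the only obstruction. If it is excluded, a true
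$n$-term minimizer exists for every $n$, with no bound imposed on the orders.

\begin{prop}\label{sep}
For $\delta>0$ let $\Sigma_n^\delta$ consist of the sums in $\Sigma_n$ in which
any two nodes are either equal or at least $\delta$ apart. Every $f\in H^2$ has
a nearest point in $\Sigma_n^\delta$.
\end{prop}

\begin{pf}
Write each member of a minimizing sequence with distinct parameter pairs. Pass
to a regular subsequence with a fixed number of terms and a weak limit $g$. Two
nodes with the same limit are eventually equal, and then carry different
orders. So the pairs $(m_j,a_j)$, $j\in J$, are distinct, and their nodes are
equal or at least $\delta$ apart. Lemmas~\ref{weak} and~\ref{cramer} give
$g\in\Sigma_n^\delta$, and $g$ is nearest by weak lower semicontinuity.\qed
\end{pf}

\section{Decay Rates in Hardy-Sobolev Space}\label{section:4}

For real $\sigma>0$, the space $H^2_\sigma$ consists of the $f\in H^2$ with
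\[
\|f\|_{H^2_\sigma}^2=\sum_{s\ge0}(1+s^\sigma)^2|f_s|^2<\infty.
\]
For real $N>0$ let $T_N$ be the orthogonal projection
$T_Nf=\sum_{s\ge N}f_sz^s$. Termwise comparison gives the usual tail estimate
\begin{equation}\label{tail}
\|T_Nf\|\le N^{-\sigma}\|f\|_{H^2_\sigma}.
\end{equation}
The following bound appears in \cite[\S5]{LQ} for integer $\sigma$, with a
constant depending on $\sigma$ and $a$.

\begin{thm}
For $f\in H^2_\sigma$, $n\ge1$ and $a\in\bD$,
\[
|\langle f,e_{n,a}\rangle|\le n^{-\sigma}\|f\|_{H^2_\sigma}.
\]
\end{thm}

\begin{pf}
The unit vector $e_{n,a}$ is divisible by $z^n$, so
$\langle f,e_{n,a}\rangle=\langle T_nf,e_{n,a}\rangle$. Apply (\ref{tail}).\qed
\end{pf}

The orthonormal TM system of $a_1,\dots,a_n\in\bD$ is
\[
B_j=e_{0,a_j}\theta_{j-1},\qquad
\theta_j(z)=\prod_{i=1}^j\frac{z-a_i}{1-\bar a_iz},\qquad\theta_0=1.
\]

\begin{thm}
There is a constant $C_\sigma$, depending only on $\sigma$, such that for
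$f\in H^2_\sigma$,
\[
\Big\|f-\sum_{j=1}^n\langle f,B_j\rangle B_j\Big\|
\le C_\sigma\Big(\sum_{j=1}^n(1-|a_j|^2)\Big)^{-\sigma}\|f\|_{H^2_\sigma}.
\]
\end{thm}

When all $a_j=a$ the $B_j$ form the Laguerre system, and we obtain the rate of
\cite[\S5]{LQ} in the form $C_\sigma(1-|a|^2)^{-\sigma}n^{-\sigma}$.

\begin{pf}
Let $r$ be the remainder and $N=\frac1{12}\sum_j(1-|a_j|^2)$. If
$r=\theta_{j-1}h$ with $h\in H^2$ and $j\le n$, then
$0=\langle r,B_j\rangle=\langle h,e_{0,a_j}\rangle$, so $h(a_j)=0$. By
induction $r=\theta_nh$ for some $h\in H^2$, and $\|h\|=\|r\|$. On $|z|=1/2$,
\[
\Big|\frac{z-a}{1-\bar az}\Big|^2
=1-\frac{(1-|a|^2)(1-|z|^2)}{|1-\bar az|^2}\le1-\frac{1-|a|^2}3,
\]
so $|\theta_n|^2\le e^{-4N}$ there. Parseval's identity on that circle gives
$\sum_s4^{-s}|r_s|^2\le e^{-4N}\|r\|^2$, whence
$\|r-T_Nr\|\le2^Ne^{-2N}\|r\|\le e^{-N}\|r\|$. By (\ref{tail}),
\begin{align*}
\|r\|^2=\langle f,r\rangle&=\langle f,r-T_Nr\rangle+\langle T_Nf,r\rangle\\
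&\le(e^{-N}+N^{-\sigma})\|f\|_{H^2_\sigma}\|r\|.
\end{align*}
Since $N^\sigma e^{-N}$ is bounded for $N>0$, the theorem follows.\qed
\end{pf}

\section{Conclusion}\label{section:5}

With the complete Szeg\"o dictionary, every signal has a best $n$-term
approximation exactly when $n\le2$. For every $n$ a best approximation exists
in $\overline\Sigma_n$, and no smaller class attains $d_n(f)$ for all $f$. The
existence statements, the compactness of the parameters and the boundary
vanishing condition all come from Lemma~\ref{weak}. We leave open whether, for
$n\ge3$, a generic signal has a minimizer in $\Sigma_n$ itself, as the
finite-dimensional results of \cite{QML} suggest.

\end{document}
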